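\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\core}{\operatorname{core}}

\title{\LARGE\bf Independence from ZFC of the Sample Complexity of Semialgebraic Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, on an infinite feature space, a bound on the size of the supports does not make the sample complexity of proper PAC learning decidable, even for binary classifiers defined by polynomial inequalities with rational coefficients. For one such class, and probabilities supported on two points, the agnostic sample complexity at $\epsilon=\delta=0.32$ is $3$ under the Continuum Hypothesis and $4$ otherwise. For another, with three points, the realizable sample complexity is asymptotic to $\lambda/\epsilon$, where $\lambda$ is an explicit function of the cardinality of the continuum, for deterministic and randomized learners alike. Finally, for randomized learners the coefficient of $1/\epsilon$ can be independent of ZFC also when all realizable Borel probabilities are allowed.
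\end{abstract}

\section{Introduction}

Gandolfi \cite{G20} observed that, on a finite feature space, the Tarski--Seidenberg Theorem determines the exact sample complexity of agnostic PAC learning. His motivation was the discovery \cite{BD19} that learnability of the maximum (EMX) over finitely supported probabilities is independent of ZFC. He concluded that an a-priori bound on the size of the supports restores decidability, whatever the feature space. We ask how far beyond finite spaces this is true.

The most favorable infinite setting is that of semialgebraic classes of binary classifiers. The Tarski--Seidenberg Theorem applies to them directly. Their VC dimension is finite \cite{GJ95}, so they are provably learnable, and it is computable, since shattering a given number of points is a first order condition. We show that their sample complexity can nonetheless be independent of ZFC.

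With the definitions of \cite{G20}, this happens already for supports of two points (Theorem~\ref{two}). The extension to arbitrary feature spaces in \cite{G20} therefore fails for general hypothesis classes; the finite case is not affected. With three points, the continuum enters the leading term of the realizable sample complexity as $\epsilon\to0$, and we compute that term exactly (Theorem~\ref{three}). For deterministic learners neither bound on the support can be lowered. Finally, the dependence of the leading term survives in the usual distribution-free model (Theorem~\ref{free}).

Earlier results of this kind concern other learning problems. Besides EMX, these include bandit learning \cite{HY23} and proper multiclass learning \cite{A25}. The lower bound in \cite{BD19} already uses supports bounded in terms of the sample size, but its class has infinite VC dimension. The closest result we know is \cite{BMM26}, on learning a class of VC dimension two from positive examples only. There the domain has cardinality $\aleph_\omega$, and the independence disappears when the learner is randomized. For ordinary binary classification, \cite{C21} obtains G\"odel-type undecidability from classes whose VC dimension cannot be shown to be finite, and the Continuum Hypothesis (CH) was used in \cite{BEHW89} to produce one bad consistent learner, a use removed in \cite{CFR26}. Here the VC dimension is decidable, and the question is the performance of the best learner.

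Our set theoretic tools are Kuratowski's characterization of the alephs \cite{K51} and the monotone compression of \cite{BD19}, whose relation is explained in \cite{H19}. They concern arbitrarily large finite sets, which no class of finite VC dimension can output. We replace such a set by one positive radius, smaller than the distances to its elements. We also use the familiar view of a learner as an orientation of a graph \cite{HLW94}, in the form of the folklore puzzle of two players guessing their hats.

\section{Sample complexity with bounded supports}

The labels are $0$ (negative) and $1$ (positive), a hypothesis is a subset $h$ of the feature space $\cX$, and $\mathcal E_P(h)$ is its probability of error under a probability $P$ on $\cX\times\{0,1\}$. A class $\cH$ is \emph{semialgebraic} if $\cX$, a set of real parameters for its members, and the membership relation are all defined by Boolean combinations of polynomial inequalities over $\mathbb Q$. We call $P$ \emph{realizable} if $\mathcal E_P(h)=0$ for some $h\in\cH$, the \emph{target}.

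As in \cite{G20}, learners are proper. A deterministic learner maps each sequence of $m$ examples to a member of $\cH$; a randomized one maps it to a Borel probability on the parameters. The learner \emph{fails} if its output $h$ has $\mathcal E_P(h)>\inf_{\cH}\mathcal E_P+\epsilon$. The {\bf sample complexity} $m_\cH(\epsilon,\delta)$ with respect to a family of probabilities is the least $m$ for which some learner fails with probability at most $\delta$ under every $P$ in the family. This probability must be defined with respect to the completion of $P^m$, which is automatic for finite supports.

Both classes of this section are built as follows. Fix $k\ge2$ and let $V=[0,1]^k$. A \emph{box} is a pair $b=(p,q)\in V^2$ whose \emph{sides} $|p_i-q_i|$ are all positive, and $B$ is the set of boxes. The $i$-th \emph{corner} $c_i(b)\in V$ is obtained from $p$ by replacing $p_i$ with $q_i$. The $k$ corners are distinct. For $x\in V$ and $r>0$ put
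\[
S(x,r)=\{x\}\cup\bigl(B\setminus\{b=(p,q): x=c_i(b)\text{ and }|p_i-q_i|<r\text{ for some }i\}\bigr).
\]
This subset of $V\sqcup B$ grows as $r$ decreases. Given $\rho:V\to(0,\infty)$, a corner $x$ of $b$ is \emph{bad} if $b\notin S(x,\rho(x))$. Let
\begin{equation}\label{f}
f=\begin{cases} j+1&\text{if }2^{\aleph_0}=\aleph_j\text{ with }1\le j<k,\\ k&\text{if }2^{\aleph_0}\ge\aleph_k.\end{cases}
\end{equation}
By Theorem~\ref{corners} below, for some $\rho$ every box has at most $f$ bad corners, and for every $\rho$ some box has at least $f$.

\begin{thm}\label{two}
There is a semialgebraic class whose deterministic sample complexity at $\epsilon=\delta=0.32$, with respect to all probabilities supported on at most two points, is $3$ if CH holds and $4$ otherwise.
\end{thm}

\begin{proof}
Take $k=3$, so that $f=2$ is equivalent to CH. Order $U=V\sqcup B$ lexicographically, and call a box \emph{incident} with its corners. A set $A\subseteq U\setminus\{u\}$ is \emph{admissible} for $u$ if:
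\begin{itemize}
\item among the elements not incident with $u$, it contains exactly those larger than $u$;
\item when $u\in V$, the incident boxes it contains are exactly those in $S(u,r)$, for some $r>0$;
\item when $u\in B$, it contains at most two corners of $u$.
\end{itemize}
Let $\cX=U\times\{0,1\}$. The class $\cH$ consists of the sets $(A\times\{0,1\})\cup J$, with $A$ admissible for some $u$ and $J\subseteq\{u\}\times\{0,1\}$, and of their complements. It is semialgebraic and shatters every pair of points.

Call an indexed family of sets $(A_u)$ a \emph{tournament} if, for $u\ne v$, exactly one of $v\in A_u$ and $u\in A_v$ holds. We claim that CH is equivalent to:
\begin{equation}\label{tour}
\text{there is a tournament }(h_a)_{a\in\cX}\text{ with }a\in h_a\in\cH\text{ for all }a.
\end{equation}
Under CH, take $\rho$ with at most two bad corners per box. Define $A_x$ by the radius $\rho(x)$, and let the corners in $A_b$ be the bad ones. This is a tournament of admissible sets. Adding both points $(u,0),(u,1)$ to $A_u\times\{0,1\}$ gives $h_{(u,0)}$, and adding only $(u,1)$ gives $h_{(u,1)}$.

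Conversely, assume \eqref{tour}. For each $u$, one of $h_{(u,0)},h_{(u,1)}$ separates $(u,0)$ from $(u,1)$. Away from these two points it is therefore $A_u\times\{0,1\}$ or its complement, with $A_u$ admissible for $u$. If $u,v$ are not incident, admissibility already gives exactly one of $v\in A_u$, $u\in A_v$, so the complement is taken for both or for neither. The graph of non-incidence is connected, so the complement is taken always or never. In both cases $(A_u)$ is a tournament. Let $\rho(x)$ be a radius defining $A_x$. Every bad corner of a box $b$ then lies in $A_b$, so $f=2$. This proves the claim.

We turn to the upper bounds. Given any $h_a\in\cH$ with $a\in h_a$, consider the following learner. If the sample shows two features, it outputs a consistent hypothesis. If it shows only the feature $a$, it outputs $h_a$ when the majority of the first three labels is $1$, and the complement of $h_a$ otherwise.

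If $P$ has a single feature, failure requires that the less likely label have probability $t<0.34$ and win the vote. This has probability $3t^2-2t^3<0.27$. If $P$ has two features $a,a'$, failure requires a constant sample and an unseen feature of mass above $0.32$. For $m=4$ this has probability at most $0.68^4+0.32^4<0.32$. If $(h_a)$ is a tournament, then, whatever the labels, exactly one of the two constant samples leads to an error on the other feature. For $m=3$ the failure probability is then at most $0.68^3<0.32$.

For the lower bounds, give masses $0.67$ and $0.33$ to two features $a,a'$. If $m=2$, label $a'$ against the prediction made on two copies of $(a,1)$. The failure probability is at least $0.67^2>0.32$.

Finally, suppose that a learner succeeds with $m=3$, and let $g_{a,s}$ be its output on three copies of $(a,s)$. Point masses show that $g_{a,s}$ gives $a$ the label $s$. Since $0.67^3+0.33^3>0.32$, for each labeling $(s,s')$ of $a,a'$ at least one of $g_{a,s}$, $g_{a',s'}$ is right on the other feature. Each of the four outputs involved is right for exactly one label of the other feature. Hence in each of the four labelings exactly one prediction is right. The labeling $(1,1)$ shows that $h_a=g_{a,1}$ satisfies \eqref{tour}.
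\end{proof}

With one more point in the support, the dependence reaches large samples and randomized learners.

\begin{thm}\label{three}
For every $k\ge2$ there is a semialgebraic class $\cH_k$ such that, with respect to the realizable probabilities supported on at most three points, and for every $\delta\in(0,1)$,
\[
\lim_{\epsilon\to0}\epsilon\, m_{\cH_k}(\epsilon,\delta)=\lambda,
\qquad\text{where}\qquad
\Psi(\lambda):=\Bigl(2-\frac1f\Bigr)e^{-\lambda}-\Bigl(1-\frac1f\Bigr)e^{-2\lambda}=\delta,\quad\lambda>0,
\]
and $f$ is given by \eqref{f}. This holds both for deterministic and for randomized learners.
\end{thm}

\begin{proof}
Let $\cX=V\sqcup B\sqcup\{*\}$. The class $\cH_k$ consists of the subsets of some $S(x,r)$ which have at most three elements or omit at most two. In particular, a hypothesis contains at most one point of $V$. Since $\Psi$ decreases continuously and strictly from $1$ to $0$, it suffices to show that the optimal failure probability tends to $\Psi(\lambda)$ whenever $m\to\infty$ and $\epsilon m\to\lambda$.

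Consider first any randomized learner, and let $\eta>0$. A hypothesis containing $x\in V$ is included in $S(x,r)$ for all small $r$. Only finitely many samples are made of $(*,0)$ and $(x,1)$. So we can choose $\rho(x)>0$ such that, on each of them, the output has probability at most $\eta$ of containing $x$ without being included in $S(x,\rho(x))$.

Take a box $b$ with $f$ bad corners, and let $x$ be uniform among them. Give mass $\epsilon'>\epsilon$ to each of $(x,1)$ and $(b,1)$, and the rest to $(*,0)$. This probability is realizable. If $b$ is not observed, the output misses $x$ or $b$ with probability at least $1-\eta$. If $b$ is observed and $x$ is not, the output is independent of $x$, and misses it with probability at least $1-1/f$. Letting $\eta\downarrow0$ and $\epsilon'\downarrow\epsilon$, the worst-case failure probability is at least
\[
(1-\epsilon)^m+(1-1/f)\bigl((1-\epsilon)^m-(1-2\epsilon)^m\bigr)\longrightarrow\Psi(\lambda).
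\]

Next, take $\rho$ with at most $f$ bad corners per box, and fix for each box a list of $f$ of its corners which includes the bad ones. We describe a learner, at first randomized. Let $T$ be the set of observed positive points. Unless the sample has exactly two distinct points, output $T$. Otherwise let $w$ be the first point of the sample and $y$ the other one.
\begin{itemize}
\item If $T$ contains a point of $V$, call it $x$.
\item If not, and $y$ is a positive box, draw $x$ uniformly from the list of $y$.
\item In the remaining case output $T$.
\end{itemize}
In the first two cases let $r$ be the minimum of $\rho(x)$ and of all sides of the boxes in $T$. Output $T\cup\{x\}$ or $S(x,r)$, with probability $1/2$ each, after deleting the observed negative points. The output is in $\cH_k$ and is consistent with the sample.

For a realizable support $\{w,y,y'\}$, let $u$ be the probability that the output on $w,y$ is right at $y'$, and define $u'$ symmetrically. We claim that
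\begin{equation}\label{adv}
u+u'\ge1/f.
\end{equation}
An unobserved point enters the output with probability at most $1/2$, which settles the case where $y$ or $y'$ is negative. If both are positive boxes, say that the shortest of all their sides belongs to $y$. On $w,y$ the set $S(x,r)$ then contains $y'$, so $u\ge1/2$. Up to symmetry, there remains the case of a positive $y\in V$ and a positive box $y'$. If $y'\in S(y,\rho(y))$, again $u\ge1/2$. Otherwise $y$ is on the list of $y'$. As $w$ cannot be a second positive point of $V$, we get $u'=1/f$.

The random choices amount to one uniform residue modulo $2f$. To make the learner deterministic, use instead the position of the first occurrence of $y$.

Let the masses of the support be $p_1\ge p_2\ge p_3\ge0$. All error terms below are uniform in $P$. A consistent learner fails only if the unobserved mass exceeds $\epsilon$, and a point of mass above $m^{-1/2}$ is observed with probability $1-o(1)$. So if $p_2>m^{-1/2}$ or $p_3\le\epsilon$, failure requires, up to probability $o(1)$, that one fixed set of mass above $\epsilon$ be missed. This has probability at most $e^{-\lambda}+o(1)\le\Psi(\lambda)+o(1)$.

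Suppose then that $\epsilon<p_3\le p_2\le m^{-1/2}$, and call the three points $w,y,y'$, in order of mass. The sample starts with $w$ with probability $1-o(1)$. The probability that it first shows $y$ at position $t\ge2$, and never shows $y'$, is $p_1^{t-1}p_2(p_1+p_2)^{m-t}$. This is monotone in $t$ and at most $m^{-1/2}$, so its sums over the residue classes differ by at most $m^{-1/2}$. The same holds with $y,y'$ exchanged. With $s=e^{-mp_2}$ and $s'=e^{-mp_3}$, the failure probability is therefore at most
\[
ss'+(1-u)(1-s)s'+(1-u')s(1-s')+o(1).
\]
This expression is nondecreasing in $s$ and $s'$, which are at most $e^{-\lambda}+o(1)$. By \eqref{adv} it is at most $\Psi(\lambda)+o(1)$.
\end{proof}

The limit is strictly increasing in $f$, so it identifies $2^{\aleph_0}$ among $\aleph_1,\dots,\aleph_{k-1}$.

\begin{example}
For $k=3$ and $\delta=1/3$, the sample complexity is asymptotic to $\lambda/\epsilon$ with $\lambda\approx1.420$ if CH holds, and with $\lambda\approx1.518$ if it does not.
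\end{example}

\section{Choice of radii by Kuratowski's Theorem}\label{set}

We use two known facts about a set $\Omega$ and an integer $j\ge0$.
\begin{enumerate}
\item[(K)] $\Omega^{j+2}$ is a union of $j+2$ sets, the $i$-th of which is finite on every line parallel to the $i$-th axis, if and only if $|\Omega|\le\aleph_j$ \cite{K51}.
\item[(C)] If $|\Omega|\le\aleph_j$, there is a map $F$ from subsets of $\Omega$ of size at most $j+1$ to finite subsets, such that every finite $A\subseteq\Omega$ has a subset $A'$ of size at most $j+1$ with $A\subseteq F(A')$ \cite{BD19}.
\end{enumerate}
In the situation of (C), let $\cl(A)$ be the union of the sets $F(A')$ over $A'\subseteq A$, $|A'|\le j+1$. It is finite and increases with $A$. Put $\core(A)=\{a\in A:a\notin\cl(A\setminus\{a\})\}$. Every $A'$ as in (C) contains $\core(A)$, so
\begin{equation}\label{core}
|\core(A)|\le j+1.
\end{equation}

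\begin{thm}\label{corners}
The minimum, over $\rho:V\to(0,\infty)$, of the largest number of bad corners of a box is the number $f$ in \eqref{f}.
\end{thm}

\begin{proof}
For the upper bound we may assume that $2^{\aleph_0}=\aleph_j$ and $f=j+1$. Take $\Omega=\{1,\dots,k\}\times[0,1]$, and write $A(x)=\{(i,x_i):i\le k\}$. Let $\rho(x)$ be the minimum of $1$ and of the nonzero numbers $|t-x_i|$ with $(i,t)\in\cl(A(x))$. Consider a corner $x=c_i(p,q)$. If $(i,p_i)\notin\core(A(p))$, then $(i,p_i)\in\cl(A(x))$, so $\rho(x)\le|p_i-q_i|$ and $x$ is not bad. Now apply \eqref{core}.

For the lower bound fix $\rho$. Let $D_i$ be the set of $p\in V$ such that no box $(p,q)$ has a bad $i$-th corner. If $x\ne p$ lies on the line through $p\in D_i$ in direction $i$, then $|p-x|\ge\rho(x)$. So $D_i$ has no accumulation point on such a line, and is finite on it by compactness. Since $2^{\aleph_0}>\aleph_{f-2}$, by (K) some $p\in[0,1]^f\times\{0\}^{k-f}$ lies outside $D_1\cup\dots\cup D_f$. Whether the $i$-th corner is bad depends only on $p$ and $q_i$. We can therefore choose $q$ so that the first $f$ corners are all bad.
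\end{proof}

The next section needs a one-sided variant.

\begin{lemma}\label{oneside}
If $2^{\aleph_0}\ge\aleph_k$ and $\rho_1,\dots,\rho_k:[0,1]^k\to(0,\infty)$, there is a box $b=(p,q)$ with $0<p_i-q_i<\rho_i(c_i(b))$ for all $i$.
\end{lemma}

\begin{proof}
Let $D_i$ be the set of $p$ for which no $q_i$ satisfies the $i$-th condition. As $p$ ranges over the points of $D_i$ on a line in direction $i$, the intervals $(p_i,p_i+\rho_i(p))$ are disjoint, so these points are countably many. Take $\Omega_i\subseteq[0,1]$ of size $\aleph_i$. For $i=k,\dots,1$ in turn, choose $p_i\in\Omega_i$ so that $\Omega_1\times\dots\times\Omega_{i-1}\times\{(p_i,\dots,p_k)\}$ misses $D_i$; at most $\aleph_{i-1}$ values are excluded. The resulting $p$ lies in no $D_i$.
\end{proof}

\section{Sample complexity without a bound on the supports}

\begin{thm}\label{free}
For every rational $\delta\in(0,1)$ one can exhibit a semialgebraic class $\cH$, an integer $n$ and rationals $0<\alpha<\beta$ for which ZFC proves the following about randomized learners.
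\begin{enumerate}
\item[(a)] If CH holds, then $\limsup_{\epsilon\to0}\epsilon\,m_\cH(\epsilon,\delta)\le\alpha$ with respect to all realizable Borel probabilities.
\item[(b)] If $2^{\aleph_0}\ge\aleph_n$, then $\liminf_{\epsilon\to0}\epsilon\,m_\cH(\epsilon,\delta)\ge\beta$, already with respect to the realizable probabilities supported on at most $n$ points.
\end{enumerate}
\end{thm}

The idea is that some hypotheses are forced to contain a short interval, in which a negative example can hide. That example, when observed, carries information about other labels. If the continuum is large it can be disguised among many others, whereas under CH the learner can shortlist it.

\begin{proof}
We first separate the expected errors of an auxiliary class $\cH_0$. In Steps 2 and 3 the sample is a Poisson process whose intensity $\mu$ is a finite realizable measure, and $Z$ is the $\mu$-mass on which the output errs. We call a \emph{gap} either the mass of a fixed set times the indicator that the sample misses it, or the mass between a fixed position on a line and the nearest sample point on a given side. A gap exceeds $t$ with probability at most $e^{-t}$.

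\medskip\noindent\emph{Step 1: the class $\cH_0$.}
Let $M=40$, $\theta=2^{-M}/10$ and $K=8/\theta^2$. The integer $L$ will be large. Put
\[
\pi_0=(1-1/e)^L,\qquad S_0=\frac{L+1+K+M/2}{e},\qquad g=S_0-\pi_0\Bigl(1-\frac1e\Bigr)\frac Ke .
\]
The feature space is the disjoint union of $L+1$ \emph{slots} $\R^K\times\R^2$, of $K$ further slots $\R$, of the set $[M]=\{1,\dots,M\}$ of \emph{bits}, and of the set $\R^K\times2^{[M]}\times\R$ of \emph{tests}. The first component of a test is its \emph{type}.

The parameters of a hypothesis are points $w_i=(v_i,x_i,u_i)\in\R^K\times\R^2$ for $0\le i\le L$, a set $W\subseteq[M]$, and $r\ge0$. They determine one \emph{mark} in each slot, namely $w_0,\dots,w_L$ and the coordinates $z_1,\dots,z_K$ of $v_0+\dots+v_L$. A hypothesis consists of the bits in $W$, of the tests in
\[
\{v_0\}\times\{W\}\times(x_0,x_0+r),
\]
and of any subset of the marks, with one restriction. If it contains all of $w_0,\dots,w_L$, in which case we call it \emph{full}, then it must contain all the $z_j$ and have $r>0$.

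\medskip\noindent\emph{Step 2: under CH, some learner has $\E Z\le g+\theta\pi_0$ for every $\mu$, with $\E Z^2$ uniformly bounded.}
Take $\cl$ and $\core$ from Section~\ref{set}, with $\Omega=\R^K\times\R$ and $j=1$. Let $N$ be the multiset of observed negative tests with their middle component deleted. It is a Poisson process on $\Omega$, with some intensity $\nu$. Let $N_2$ be the set of its repeated points, and $\Delta(N)$ the least distance between two distinct points of $N$ of the same type ($\infty$ if there are none). The list $\cT(N)$ consists of the types occurring in $\core(N_2)$, together with the type at which $\Delta(N)$ is attained, if there is exactly one. By \eqref{core}, $|\cT(N)|\le3$. Given $v_0,x_0$, put
\[
r(N)=\min\bigl(\{1,\Delta(N)\}\cup\{t-x_0:\ t>x_0,\ (v_0,t)\in N\cup\cl(N_2)\}\bigr)>0.
\]

If a positive test is observed, the learner outputs a consistent hypothesis whose marks are the observed positive ones, together with the $z_j$ if it is full. The target with some marks removed is such a hypothesis. If no positive test is observed, the learner copies the observed bits, tosses fair coins for the others, and proceeds as follows.
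\begin{enumerate}
\item[(i)] If $w_0,\dots,w_L$ are all observed as positive, it outputs the full hypothesis with radius $r(N)$.
\item[(ii)] Otherwise it outputs the observed positive marks and no tests. If $w_0$ is the only missing $w_i$, it also selects at most one $\tau\in\cT(N)$, each with probability $\theta$. It then adds the $K$ coordinates of $\tau+v_1+\dots+v_L$ as marks, unless this includes an observed negative point or puts two marks in one slot.
\end{enumerate}
Parameters can be chosen by semialgebraic selection \cite[Ch.~6]{vdD98}. For fixed $\mu$, the set $N_2$ almost surely consists of atoms of $\nu$, so it has countably many possible values. For each of them the rule is Borel, which gives the required measurability.

If the target is full, let $Q=\Pr(v_0\in\cT(N))$ and $I(N)=\{v_0\}\times(x_0,x_0+r(N))$; otherwise let $Q=0$. In the first case we claim that
\begin{equation}\label{mecke}
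\E\,\nu(I(N))^2\le2Q.
\end{equation}
By the bivariate Mecke equation \cite[Thm.~4.4]{LP18}, the left side is the expected number of ordered pairs $y,y'$ of different members of the multiset $N$ which both lie in $I(N')$, where $N'$ is $N$ with these two members removed. Such members are the two of type $v_0$ nearest to $x_0$ on its right, and are strictly nearer than all others. So there are at most two ordered pairs. If $y,y'$ have different positions, their distance is below $\Delta(N')$, and $\Delta(N)$ is attained only at the type $v_0$. If they have the same position, then $N_2=N'_2\cup\{y\}$ with $y\notin N'\cup\cl(N'_2)$, so $y\in\core(N_2)$. Either way $v_0\in\cT(N)$, which proves \eqref{mecke}.

Let $a_i$ and $b_j$ be the masses of $(w_i,1)$ and $(z_j,1)$, and $c_l$ those of the bits. Put
\[
\pi=\prod_{i=1}^L(1-e^{-a_i}),\qquad Y=\sum_j b_je^{-b_j},\qquad S=\sum_{i=0}^L a_ie^{-a_i}+Y+\frac12\sum_l c_le^{-c_l}\le S_0 .
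\]
Let $U$ be the expected error given that no positive test is observed, not counting the mass of the positive tests. Then
\begin{equation}\label{U}
U\le S+\pi R,\qquad R=(1-e^{-a_0})\bigl(\sqrt{2Q}-Y\bigr)+\theta e^{-a_0}\bigl(3/e-QY\bigr).
\end{equation}
Indeed, $S$ accounts for the unobserved positive marks and the bits. Rule (i) recovers the unobserved $z_j$, and its interval costs at most $\sqrt{2Q}$ by \eqref{mecke}. In rule (ii), marks of total negative mass $t$ are added only if that mass is unobserved, at an expected cost $te^{-t}\le1/e$. For a full target, the choice $\tau=v_0$ recovers the $z_j$.

We show that $U\le g+\theta\pi_0$ if $L$ is large. Since $R\le2$, this is clear when $S_0-S\ge2\pi+K\pi_0$. Otherwise $S_0-S\le K+2$. As $1/e-te^{-t}$ is at least a positive constant times $\min\{(t-1)^2,1\}$, only a bounded number of the $a_i$ exceed $2$. Hence $\pi$, and with it $S_0-S$, is exponentially small in $L$. For large $L$ all the masses $a_i,b_j,c_l$ are then within $L^{-2}$ of $1$. So $\pi=(1+o(1))\pi_0$ and $Y=K/e+o(1)$, uniformly as $L\to\infty$. Using $\sqrt{2Q}-cQ\le1/(2c)$ with $c=\theta e^{-a_0}Y$, we get
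\[
R\le-\Bigl(1-\frac1e\Bigr)\frac Ke+\Bigl(\frac{e^2}{16}+\frac3{e^2}\Bigr)\theta+o(1).
\]
The coefficient of $\theta$ is below $0.87$, and the bound on $U$ follows from \eqref{U}. We fix $L$ so large that also $g\ge A+5$, where $A=(L+1+K)/e$. This is possible because $M/(2e)>7$.

Now let $s$ be the mass of the positive tests. If one is observed, the learner knows $v_0$ and $W$, and its expected error on the marks is at most $A$. Its error on the tests is covered by four gaps, one on each side of each endpoint of the target interval. Each inner gap is at most $s$, so it has expectation at most $1-e^{-s}$. Each outer gap has expectation at most $1$ and is independent of the positive tests. Since $se^{-s}\le1-e^{-s}$,
\[
\E Z\le e^{-s}U+(1-e^{-s})(A+5)\le g+\theta\pi_0 .
\]
Finally, $Z$ is at most a sum of boundedly many terms, each of which is a gap, conditionally on $\tau$ in the case of the added marks. So $\E Z^2$ is bounded in terms of $K,L,M$.

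\medskip\noindent\emph{Step 3: if $\ell$ is large and $2^{\aleph_0}\ge\aleph_{\ell^K}$, then for every randomized learner there is a random $\mu$, with finitely many values, for which $\E Z\ge g+2\theta\pi_0$ and $Z\le L+K+M+2$.}
Let $0\le q_\tau<p_\tau\le1$, for $\tau\in[\ell]^K$, be numbers to be chosen. Draw, independently and uniformly, $v_i\in[\ell]^K$ and $u_i\in[\ell]$ for $0\le i\le L$, and subsets $W$ and $W_\tau$ of $[M]$ for $\tau\in[\ell]^K$. Write $\sigma=v_0$. The target is the full hypothesis with $x_0=q_\sigma$, the other $x_i$ zero, and $r=p_\sigma-q_\sigma$. The measure $\mu$ gives mass $1$ to each mark, to each bit, and to each test $(\tau,W_\tau,p_\tau)$. All these tests are negative. A hypothesis contains at most one of them, which gives the bound on $Z$.

An unobserved bit is misclassified with probability $1/2$. An unobserved $w_i$ is missed with probability at least $1-1/\ell$, because the sample does not depend on $u_i$ and the output has at most one point per slot. The same holds for an unobserved $z_j$ when some $w_i$ is also unobserved, because the sample then does not depend on the $j$-th coordinate of $v_i$. These errors contribute at least $(1-1/\ell)g$ to $\E Z$.

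Consider now the event that all the $w_i$ are observed and the test of type $\sigma$ is not. It has probability $\pi_0(1-1/e)/e$. Given this event and $\sigma$, the sample is independent of $W_\sigma$, and its law depends only on $q_\sigma$ and on the $p_\tau$ with $\tau\ne\sigma$. An output containing all the $w_i$ has positive radius. So there is $\rho_\sigma>0$, a function of these same numbers, such that with conditional probability at least $1-1/\ell$ the output omits some $w_i$ or has radius above $\rho_\sigma$.

By Lemma~\ref{oneside} we can choose the numbers so that $0<p_\sigma-q_\sigma<\rho_\sigma$ for every $\sigma$. An output with all the $w_i$, bits $W'$ and radius above $\rho_\sigma$ contains $(\sigma,W',p_\sigma)$, and $W'=W_\sigma$ with probability $2^{-M}$. An output omitting some $w_i$ errs on that mark. Neither error was counted above, so
\[
\E Z\ge(1-1/\ell)\bigl(g+2^{-M}\pi_0(1-1/e)/e\bigr).
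\]
Since $2^{-M}(1-1/e)/e>2.3\,\theta$, the claim follows.

\medskip\noindent\emph{Step 4: from expected error to sample complexity.}
Let $\mathcal G$ be the following class on the nonempty real sequences of length at most $D$. A member is the set of nonempty initial segments of one, possibly empty, sequence of length at most $D$. The feature space of $\cH$ is the disjoint union of that of $\cH_0$, of $d$ copies of that of $\mathcal G$, and of a point $*$. A hypothesis is the union of a member of $\cH_0$ and of one member of each copy of $\mathcal G$.

Let $F_d(t)$ be the probability that a sum of $d$ independent exponential variables of mean $1$ exceeds $t$, and define $\gamma_d$ by $F_d(\gamma_d)=\delta$. By the central limit theorem and Stirling's formula, $-\sqrt d\,F_d'(\gamma_d+t)$ is uniformly bounded and converges, locally uniformly in $t$, to a constant $\kappa>0$. Hence, for fixed $u$,
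\[
\sqrt d\,\bigl(\E F_d(\gamma_d+u-Z)-\delta\bigr)-\kappa(\E Z-u)\longrightarrow0,
\]
uniformly over variables $Z$ with a given bound on $\E Z^2$. Use two values of $u$ strictly between $g+\theta\pi_0$ and $g+2\theta\pi_0$. We can then fix $d$, rationals $0<\alpha<\beta$, and $\zeta>0$ such that
\begin{equation}\label{sep}
\E F_d(\alpha-Z)\le\delta-\zeta\ \text{ under the bounds of Step 2},\qquad
\E F_d(\beta-Z)\ge\delta+\zeta\ \text{ under those of Step 3}.
\end{equation}

For (a), take $m=\lceil\alpha/\epsilon\rceil$ and $m'=m-m^{2/3}$. The learner uses only an initial part of the sample, whose length is Poisson of mean $m'$; this exceeds $m$ with probability $o(1)$. It applies Step 2 to $\cH_0$. In each copy of $\mathcal G$ it outputs the initial segments of the longest observed positive sequence. Measured by $m'P$, the errors in the copies are gaps, independent of each other and of $Z$. The failure probability is thus at most $\E F_d(\epsilon m'-Z)+o(1)$, which is below $\delta$ for small $\epsilon$, uniformly in $P$.

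For (b), draw in each copy of $\mathcal G$ a uniform sequence in $[\ell]^D$ and an independent uniform length $\Lambda\in\{0,\dots,D\}$. The target consists of the first $\Lambda$ initial segments, and each has mass $\eta=D^{-1/2}$. Let $T$ be the largest length observed in a Poisson sample, or $0$. Entry $T+1$ is uniform given the sample. So, except with probability $1/\ell$, any output misses all $\Lambda-T$ longer segments.

Given the sample, $\Lambda-T$ has law proportional to $e^{-\eta i}$ on $0\le i\le D-T$. Moreover $D-T\ge D^{3/4}$ with probability tending to $1$ as $D\to\infty$, and on this event the conditional law of $\eta(\Lambda-T)$ tends uniformly to the exponential law. These $d$ variables are conditionally independent of each other and of $Z$. Therefore the total error exceeds $\beta$ with probability at least
\begin{equation}\label{last}
\E F_d(\beta-Z)-d/\ell-o_D(1).
\end{equation}
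Fix $D$, and $\ell$ large enough for Step 3, so that the last two terms sum to at most $\zeta/2$.

Now let $m=\lfloor\beta/\epsilon\rfloor$. Divide the masses in Step 3 and in the copies of $\mathcal G$ by $m$, and put the remaining mass on $(*,0)$. The support has at most $n=L+K+M+\ell^K+dD+2$ points. The numbers of occurrences of the points other than $*$ converge in total variation to independent Poisson variables, uniformly in the locations of the points. The sample is recovered from these numbers by adding copies of $(*,0)$ and shuffling. Up to $o(1)$ in the failure probability, any learner thus acts on a Poisson sample. Regarding the copies of $\mathcal G$ as internal randomness, it is a randomized learner for $\cH_0$, and we apply Step 3 to it. By \eqref{sep} and \eqref{last}, its average failure probability is at least $\delta+\zeta/2-o(1)$. This proves (b).

All the constants were fixed by effective estimates which do not involve the continuum, so the same class and the same numbers serve in (a) and (b).
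\end{proof}

\section{Discussion and conclusions}

\begin{corollary}
If ZFC is consistent, it does not determine the sample complexity of the class in Theorem~\ref{two}. Nor does it determine, up to a factor $1+o(1)$ as $\epsilon\to0$, that of the classes in Theorem~\ref{three} with $k\ge3$, or in Theorem~\ref{free}.
\end{corollary}

\begin{proof}
For each finite $j\ge1$, the statement $2^{\aleph_0}=\aleph_j$ is consistent relative to ZFC \cite{J03}.
\end{proof}

Theorem~\ref{two} also locates the obstacle to extending \cite{G20}. On any finite set of at least two features, the radii can be taken so small that no relevant corner is bad, and the sample complexity is provably $3$. A learner, however, must choose its radius once for all the supports in which a point occurs. Examining the supports one at a time does not detect whether this is possible. Properness matters here: for improper learners, at least in the transductive model, finite restrictions do determine the sample complexity \cite{A24}.

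For deterministic learners, the bounds two and three are optimal. With one point the sample complexity is $0$ or $1$, and the Tarski--Seidenberg Theorem decides which. With two points, in the realizable case, every consistent learner fails with probability at most $(1-\epsilon)^m+2^{-m}$. If $|\cH|\ge3$, two hypotheses agree at one point and differ at another, so every deterministic learner has worst-case failure probability at least $(1-\epsilon)^m$. The coefficient of $1/\epsilon$ is then always $\ln(1/\delta)$.

In summary, bounded supports, finite VC dimension and a decidable description of the class, even taken together, do not fix the sample complexity within ZFC. The gap in Theorem~\ref{free} is very small, and its upper bound uses randomization. We do not know how large the ratio $\beta/\alpha$ can be.

\end{document}
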